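# Predictive Distributions in Recent History Functional Linear Models for Sparse Non-Gaussian Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the recent history functional linear model, a subject's mean response is an integral of the predictor over a sliding window. It is never observed, and the available confidence bands for it rest on Gaussian assumptions. We determine what sparse data reveal about its distribution without them. We assume Hölder trajectories of order $r$, exponential moment bounds, i.i.d. measurement errors and noninformative visit times with full support. Training subjects have at most $N$ visits, and the new subject has $m$, where $1\le m<N$.

If the regression error is independent of the predictor, the predictive distribution at each time is identified exactly, even when the regression function and the window are not. If the error only has conditional mean zero, identification can fail. For a fixed window of positive width, a fixed tolerance in coverage, $m\le N/2$ and $N-m\ge r$, the worst-case widening that pointwise and simultaneous bands then require is of order $N^{-r-1}$. Independence reduces the simultaneous order to $N^{-2r-2}$. We find the sharp dependence on the window width and construct bands with finite sample coverage that attain these orders as the number of subjects grows.

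**Keywords:** Approximate degree; Confidence bands; Functional data analysis; Partial identification; Sliding window; Sparse design

## 1. Introduction

We study the prediction of response trajectories from longitudinal data with few, irregular and noisy measurements. A typical task is to infer the course of a patient's prothrombin time from a handful of albumin readings. Such a prediction remains uncertain however many other patients have been seen, so its value depends on describing that uncertainty correctly.

Kim, Şentürk and Li (2011) treated this task with the recent history functional linear model, which we write as

$$
\eta(t):=E\{Y(t)\mid X\}=a(t)+\int_0^1 b(v,t)\,X(t-\delta_2-wv)\,dv,\qquad w=\delta_1-\delta_2. \tag{1}
$$

For $w>0$ the integral is $\int_{\Delta_t}\beta(s,t)X(s)\,ds$, where $\Delta_t=[t-\delta_1,t-\delta_2]$ and $\beta(s,t)=w^{-1}b\{(t-\delta_2-s)/w,t\}$. For $w=0$ we obtain a varying coefficient model. Related models are due to Malfait and Ramsay (2003), Şentürk and Müller (2010) and Kneip et al. (2026).

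Kim et al. (2011) stressed that a window seldom holds enough visits to evaluate the integral. They estimated $\beta$ from pooled covariances instead. To obtain pointwise bands for $\eta$, they followed Yao et al. (2005) and took the predictor and its measurement errors to be Gaussian. Without that assumption, Chebyshev's inequality guarantees only about 74% coverage for a nominal 95% interval.

Minimax theory is now available for estimation in functional linear regression with sparse data (Yan and Yao, 2026). Gajardo et al. (2021), the closest work to ours, argue that the proper target of prediction is the conditional distribution of $\eta$ given the subject's measurements. They estimate this predictive distribution for Gaussian processes. The bands of Aue et al. (2026) are also Gaussian. Conformal bands (Lei et al., 2015) avoid such assumptions but need observations of the target, and there are none of $\eta$. We know of no result on whether sparse data determine the predictive distribution of $\eta$ nonparametrically.

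We answer this question under the smoothness, moment and design conditions of Appendix A. The answer depends on the regression error $Y-\eta$ and on the number $k=N-m$ of *spare visits*, by which the longest training records exceed the new subject's record.

1. If the error is independent of $X$, one spare visit identifies the predictive distribution of $\eta(t)$. With no spare visit, identification can fail.
2. If the error only has conditional mean zero, the data determine pointwise and simultaneous bands up to a widening of order $k^{-r-1}$. Here the window and the coverage tolerance are fixed, $w>0$ and $k\ge r$. Independence improves the simultaneous order to $k^{-2r-2}$. Both orders are sharp for $m\le N/2$, as are their versions for arbitrary $w$.
3. Bands with finite sample coverage attain these limits as $n\to\infty$, without knowledge of the lags or the regression function.

Our identification argument adapts the repeated measurement idea of Kotlarski (1967) and Schennach (2004). Calibrating over all latent distributions compatible with the data follows Armstrong et al. (2022) and Ignatiadis and Wager (2022). Tian et al. (2017) showed for binomial data that a population can be resolved more finely than any of its members.

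The rates come from the polynomial method of complexity theory (Nisan and Szegedy, 1994; Beals et al., 2001). The exponent $r+1$ for a single integral is that of quantum integration (Novak, 2001), and the squaring of $k$ for a maximum goes back to Linial and Nisan (1990). A sliding window requires a continuum of overlapping integrals to be handled at once. Our main technical step, Lemma 4, does this with no loss in order.

Section 2 describes the data. Section 3 states the results, and Section 4 interprets their dependence on the window. Section 5 discusses limitations. Assumptions, proofs and polynomial constructions are in the appendices.

## 2. Data and model

The processes $X$ and $Y$ are defined on $[0,2]$. Model (1) holds for $t\in\mathcal T=[1,2]$, with $0\le\delta_2\le\delta_1\le1/2$. The record of subject $i=1,\dots,n$ consists of the visit times $T_{ij}$ and the measurements

$$
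X_{ij}=X_i(T_{ij})+e_{ij},\qquad Y_{ij}=Y_i(T_{ij})+e'_{ij},\qquad j=1,\dots,N_i\le N .
$$

An independent new subject is seen at fixed times $s_1,\dots,s_m$ and supplies $U=\{X(s_j)+e_j\}_{j\le m}$. From now on $\eta$ is this subject's mean response. Unless stated otherwise, $1\le m<N$ and $k=N-m$.

A *model* $P$ specifies $a,b,\delta_1,\delta_2$ and the laws of the curves, the measurement errors and the visit schedule. All are unknown. Let $\mathcal P_{\rm mean}$ be the class of models satisfying (A1)–(A3), with given smoothness $r>0$ and scale $L\ge1$. Let $\mathcal P_{\rm ind}$ be the subclass in which $Y-\eta$ is independent of $X$. This independence is automatic when $(X,Y)$ is Gaussian. The covariance operator of $X$ may be singular, so $\beta$ and the lags need not be identifiable.

We write $P\sim Q$ if a record has the same law under both models. No sample can distinguish such models.

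Let $I$ be either a single time $\{t\}\subset\mathcal T$ or all of $\mathcal T$, and let $\|\cdot\|_I$ be the supremum norm on $I$. A *band* is a pair of Borel maps $c,h:\mathbb R^m\to C(I)$, giving its center and half-width. Its coverage is

$$
\operatorname{cvg}_P(c,h)=P\{|\eta(t)-c(U)(t)|\le h(U)(t)\ \text{ for all }t\in I\}.
$$

The *oracle half-width* $W_\alpha(P)$ is the infimum of the constants $h$ for which some center has $\operatorname{cvg}_P(c,h)\ge1-\alpha$.

## 3. Estimation and asymptotic properties

### 3.1. Identification of the predictive distribution

**Theorem 1.** *Let $P,Q\in\mathcal P_{\rm ind}$ satisfy the design condition (A4), and let $P\sim Q$. For all $t_1,\dots,t_k\in\mathcal T$, the vector $\{U,\eta(t_1),\dots,\eta(t_k)\}$ has the same law under $P$ and $Q$.*

*If instead $m=N$, then for any $t\in\mathcal T$ there are times $s_1,\dots,s_m$ and such a pair $P\sim Q$ for which $\eta(t)$ is a function of $U$ under $P$, but is nondegenerate and independent of $U$ under $Q$.*

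In particular, two visits per subject identify the marginal law of $\eta(t)$, although $\eta(t)$ depends on a continuum of predictor values. The response carries out the integration, and one further predictor measurement separates the integral from the regression error.

### 3.2. Prediction of response trajectories

Theorem 1 does not cover heteroscedastic errors or statements about all times at once. To describe these cases, define the *resolution* $\rho_k(w)$ by the following table.

| | $\mathcal P_{\rm mean}$ | $\mathcal P_{\rm ind}$ |
|---|---|---|
| Pointwise, $I=\{t\}$ | $w^rk^{-r-1}$ | $0$ |
| Simultaneous, $I=\mathcal T$ | $k^{-2r}(1+wk^2)^{(r-1)/2}$ | $k^{-2r}(1+wk^2)^{-1}$ |

Below, $\mathcal P$ is either class, $\rho_k(w)$ is the corresponding entry, and $w$ is the window width of $P$.

**Theorem 2.** *Let $0<\tau<1/2$. There is a constant $C=C(r,L,\tau)$ with the following properties.*

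*(i) Let $P\sim Q$ belong to $\mathcal P$ and satisfy (A4). In the pointwise case for $\mathcal P_{\rm mean}$, assume $k\ge r$. Then every band satisfies*

$$
\operatorname{cvg}_Q\{c,\,h+C\rho_k(w)\}\ \ge\ \operatorname{cvg}_P(c,h)-\tau .
$$

*(ii) Fix any lags with $\rho_N(w)>0$, any times $s_1,\dots,s_m$, and any measurement error and schedule laws allowed by (A1). There are $P\sim Q$ in $\mathcal P$ with these features, and $h_0\ge0$, such that*

$$
P(\|\eta\|_I\le h_0)\ge1-\tau,\qquad Q\{\|\eta\|_I\ge h_0+C^{-1}\rho_N(w)\}\ge1-\tau .
$$

For $m\le N/2$ the two parts match up to constants, uniformly in $N$ and $w$. For comparison, deterministic quadrature from $N$ exact values of a Hölder function has worst-case error of order $N^{-r}$, and randomized quadrature has order $N^{-r-1/2}$ (see Novak, 2001). The distribution of a window integral is thus determined more finely than either method can compute the integral itself.

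The next result concerns the predictive distribution of the whole trajectory.

**Theorem 3.** *Let $0<\tau<1/2$, and let $P\sim Q$ belong to $\mathcal P_{\rm ind}$ and satisfy (A4). There are $(U,\eta,\eta')$ on one probability space such that $(U,\eta)$ follows $P$, $(U,\eta')$ follows $Q$, and*

$$
\Pr\{\|\eta-\eta'\|_{\mathcal T}>Ck^{-r}(1+wk)^{-1}\}\le\tau,\qquad C=C(r,L,\tau).
$$

*The same holds in $\mathcal P_{\rm mean}$ with an additional factor $\log^3(2k)$. Conversely, for any lags there are $P\sim Q$ in $\mathcal P_{\rm ind}$, satisfying (A4), for which every coupling has $\|\eta-\eta'\|_{\mathcal T}\ge C^{-1}N^{-r}(1+wN)^{-1}$ almost surely.*

### 3.3. Confidence bands for the response trajectories

Let $\varphi_1,\varphi_2,\dots$ be continuous $[0,1]$-valued functions of a record whose expectations determine its law. Rescaled sines and cosines with rational frequencies, taken separately for each number of visits, will do. Let $\bar\varphi_j$ be their sample means, and set

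$$
\mathcal C_n=\Big\{Q\in\mathcal P:\ \max_{j\le n}|\bar\varphi_j-E_Q\varphi_j|<\sqrt{\log(2n^3)/(2n)}\Big\}.
$$

Fix a countable family $\mathcal G$ of continuous centers that contains zero and is dense for uniform convergence on compact sets. Call $(c,h)\in\mathcal G\times\mathbb Q_+$ *admissible* if

$$
\operatorname{cvg}_Q(c,h)\ge1-\alpha+n^{-2}\quad\text{for all }Q\in\mathcal C_n .
$$

In a fixed enumeration, let $(\hat c_n,\hat h_n)$ be the first admissible pair whose half-width is within $1/n$ of the infimum over admissible pairs.

**Theorem 4.** *Let $0<\alpha'<\alpha<1/3$. There is $C=C(r,L,\alpha,\alpha')$ such that the following hold.*

*(i) For every $n>\alpha^{-1/2}$ and $P\in\mathcal P$, $\ \Pr_P\{\|\eta-\hat c_n(U)\|_I\le\hat h_n\}\ge1-\alpha$.*

*(ii) Let $P\in\mathcal P$ satisfy (A4), with $k\ge r$ in the pointwise case for $\mathcal P_{\rm mean}$. Then, almost surely,*

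$$
\limsup_{n\to\infty}\hat h_n\le W_{\alpha'}(P)+C\rho_k(w).
$$

*(iii) For any lags with $\rho_N(w)>0$, there is $P\in\mathcal P$ with these lags, satisfying (A4), with the following property. For every $n$, the half-width $\tilde h$ of any band computed from the sample and $U$, with coverage at least $1-\alpha$ at all models in $\mathcal P$ satisfying (A4), obeys*

$$
\Pr\nolimits_P\{\|\tilde h\|_I\ge W_{\alpha'}(P)+C^{-1}\rho_N(w)\}\ge1-3\alpha .
$$

For pointwise intervals in $\mathcal P_{\rm ind}$, we may let $\alpha'\uparrow\alpha$ in (ii). The limiting half-width is then at most $W_\alpha(P)$ whenever this function is continuous at $\alpha$. For Gaussian $P$, it is continuous and equals $z_{1-\alpha/2}\operatorname{sd}\{\eta(t)\mid U\}$, the half-width targeted by Kim et al. (2011). With one spare visit, validity throughout $\mathcal P_{\rm ind}$ therefore costs nothing asymptotically at a Gaussian model.

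## 4. The role of the window width

With uniform visit times, most windows are empty once $w$ is much smaller than $1/N$. One might expect every resolution to change at that width. Theorem 3 shows that this is so for the law of the whole trajectory.

Simultaneous bands change at the much smaller width $w\asymp N^{-2}$, taking $m\le N/2$. Below it, both classes have the resolution $N^{-2r}$ of the varying coefficient model. Above it, they separate into

$$
w^{(r-1)/2}N^{-r-1}\quad\text{and}\quad w^{-1}N^{-2r-2}.
$$

Independence of the regression error thus improves the order precisely when $wN^2\to\infty$, by the factor $(wN^2)^{(r+1)/2}$.

The pointwise resolution in $\mathcal P_{\rm mean}$ improves as the window narrows. The reason is that a large enough sample contains subjects whose visits cluster in the window. Narrow windows make such subjects rare, which affects the sample size needed but does not hinder identification.

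## 5. Discussion

Under our assumptions, an independent regression error and one spare visit can replace Gaussianity for pointwise prediction. Otherwise, and for simultaneous prediction, Theorems 2 and 4 give the worst-case price of having few visits. The identification argument for Theorem 1 uses only that $\eta(t)$ is an affine integral functional of $X$, so it also applies to the ordinary and historical functional linear models.

Coverage in Theorem 4 is conditional on the new subject's visit times and averaged over the measurements. The statement about attained width is a limit in $n$ for each fixed $N$. We prove no rate in $n$, and since deconvolution is involved, convergence may be slow. The procedure requires $r$ and $L$ and is not an efficient algorithm. Our bounds need not match when $m$ is close to $N$, and we do not know whether a logarithmic factor is necessary in Theorem 3.

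## Appendix A. Assumptions

For $q>0$ and $l=\lceil q\rceil-1$, the Hölder norm $\|\cdot\|_q$ is the sum of the supremum norms of the derivatives of orders $0,\dots,l$ and the $(q-l)$-Hölder constants of those of order $l$.

**(A1)** Subjects are i.i.d., with $1\le N_i\le N$. The visit schedule, the pair of curves and the measurement errors are mutually independent. The pairs $(e_{ij},e'_{ij})$ are i.i.d. and centered, with $E\exp\{(|e|+|e'|)/L\}\le2$.

**(A2)** $E\exp\{(\|X\|_r+\|Y\|_r)/L\}\le2$.

**(A3)** Model (1) holds on $\mathcal T$, with $\|a\|_{r+1}\le L$ and $\|b\|_{r+1}\le L$.

**(A4)** $P(N_i=N)>0$, and given $N_i=N$ the law of $(T_{i1},\dots,T_{iN})$ has support $[0,2]^N$.

The class $\mathcal P_{\rm ind}$ is defined by adding:

**(B1)** The process $\varepsilon=Y-\eta$ on $\mathcal T$ is independent of $X$.

By Fernique's theorem, Gaussian processes with $r$-Hölder paths satisfy (A2) for some $L$. The support condition in (A4) holds for i.i.d. visit times with a positive density.

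## Appendix B. Proofs

Constants $C$ depend only on $r,L,\tau$ and may change from line to line. Write $\eta_x$ for the right side of (1) evaluated at a path $x$, using the coefficients and lags of $P$.

**Lemma 1.** *Let $P\sim Q$ in $\mathcal P_{\rm mean}$ satisfy (A4), with $N\ge2$. The two models have the same measurement error law, and the same law of $\{X(t_j),Y(t_j)\}_{j\le N}$ for all $t_1,\dots,t_N$. Moreover, $\eta=\eta_X$ almost surely under $Q$ as well as under $P$.*

*Proof.* The law of the measurements at $N$ given times is weakly continuous in those times. By (A4), it agrees under $P$ and $Q$ for all times, including coincident ones.

A joint cumulant of measurements is the sum of the corresponding cumulants of the curves and of the errors. The latter vanishes if two different visits are involved. A cumulant of order at least two at a single time $t$ can be put in this form by taking $t_1=t_2=t$ and dividing its entries between these visits. The means agree because the errors are centered. Hence all cumulants of curve values at $N$ or fewer times agree, and by subtraction so do those of the errors. Exponential moments ensure that cumulants determine these laws.

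Let $\tilde\eta_x$ be the regression functional of $Q$. The quantity

$$
E\{Y(t)-\tilde\eta_X(t)\}^2-E\{Y(t)-\eta_X(t)\}^2
$$

depends only on first and second moments, so it is the same under both models. It equals $E_P\{\eta_X(t)-\tilde\eta_X(t)\}^2$ and also $-E_Q\{\eta_X(t)-\tilde\eta_X(t)\}^2$. Both therefore vanish. Continuity in $t$ completes the proof. ∎

### Proof of Theorem 1

Consider a joint cumulant with entries, possibly repeated, among $X(s_1),\dots,X(s_m)$ and $\eta(t_1),\dots,\eta(t_k)$.

Suppose that some entry is a value of $X$. Replacing each $\eta(t_j)$ by $Y(t_j)$ adds an independent vector with a zero coordinate, and so leaves the cumulant unchanged. At most $m+k=N$ times occur, and Lemma 1 applies.

Suppose that all entries are values of $\eta$. In order one, $E\eta(t)=EY(t)$. In higher orders, Lemma 1 and multilinearity give, under both models,

$$
\operatorname{cum}\{\eta(t),\eta(t'),\dots\}=\int_0^1b(v,t)\operatorname{cum}\{X(t-\delta_2-wv),Y(t'),\dots\}\,dv .
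$$

The integrand involves at most $k+1\le N$ times, so it is common to $P$ and $Q$. Thus all cumulants agree, and hence the laws agree. Adding the independent measurement errors proves the first claim.

For $m=N$, take distinct $s_j\in(0,1/2)$, lags with $\delta_2<1/2$, and no measurement error. Define

$$
Ax(t)=\int_0^1x(t-\delta_2-wv)\,dv,\qquad t\in[0,2],
$$

with $x$ extended by zero to negative times. Choose small smooth $\psi_1,\dots,\psi_N$ with disjoint supports in $(0,1/2)$ and $\psi_j(s_j)>0$. Choose a small smooth $\psi_0$ that vanishes on $[0,1/2]$ and is positive afterwards. Put $X=\sum_{j=0}^N\zeta_j\psi_j$ and $Y=\zeta_0A\psi_0$. Then (1) holds with $a=0$, $b=1$ and $\varepsilon=0$.

Under $Q$, let the signs $\zeta_j$ be independent and uniform. Under $P$, condition them to have product one. Each visit involves at most one sign, and any $N$ signs are uniform in both models, so $P\sim Q$. The vector $U$ determines $\zeta_0$ under $P$ and is independent of it under $Q$. ∎

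### Proof of Theorem 2(i)

Call a functional of a path *$d$-local* if it is a finite sum of bounded Borel functions, each depending on at most $d$ values of the path. A polynomial of degree $d'$ in $d$-local functionals is $dd'$-local. For every $k$-local $p$ and Borel set $V$, Lemma 1 gives

$$
E_P\{1_V(U)p(X)\}=E_Q\{1_V(U)p(X)\}. \tag{B.1}
$$

In $\mathcal P_{\rm ind}$, Theorem 1 gives the same identity for $p(\eta)$. These identities settle the cases with $\rho_k(w)=0$.

A $[0,1]$-valued function $p$ *tests $S$ with gap $\gamma$* on a set if, on that set, $p\le1/3$ where $S\le0$ and $p\ge2/3$ where $S>\gamma$. The amplifier of Appendix C reduces the error $1/3$ to $\tau/4$, at the cost of a constant factor in locality.

Let $\mathcal K=\{x:\|x\|_r\le L\log(8/\tau)\}$. By (A2), $X\notin\mathcal K$ has probability at most $\tau/4$ under either model. For fixed $c,h\in C(I)$ and $J\subset I$, put

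$$
S_J(x)=\sup_{t\in J}\{|\eta_x(t)-c(t)|-h(t)\}.
$$

We construct a $k$-local test of $S_I$ on $\mathcal K$, with error $\tau/4$ and gap $C\rho_k(w)$.

*Step 1: interpolation.* Consider a set of functions with $\|x\|_q\le H$, an interval $D$ of positive length, and an integer $M\ge q$. Evaluate $x$ at the midpoints of $M$ equal cells of $D$. Truncate the values to $[-H,H]$ and round them to multiples of $H(|D|/M)^q$. The result $z(x)$ takes finitely many values.

For each value $z$, choose a member $x_z$ of the set that attains it, or an arbitrary member if none does. Lagrange interpolation at $\lceil q\rceil$ neighboring midpoints and Taylor's formula give, for all $x$ in the set,

$$
\|x-x_{z(x)}\|_D\le C_qH(|D|/M)^q. \tag{B.2}
$$

Hence any $S$ that is $C$-Lipschitz for $\|\cdot\|_D$ has an errorless $M$-local test with gap $\gamma=CH(|D|/M)^q$, namely $1\{S(x_{z(x)})>\gamma/2\}$.

*Step 2: one window length.* Let $w>0$, and let $J$ be a point or an interval of length at most $w$. We show that, for $M\ge r$,

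$$
S_J\text{ has a }CM\text{-local test on }\mathcal K\text{ with gap }Cw^rM^{-r-1}. \tag{B.3}
$$

Apply Step 1 to $\mathcal K$ and $D=\bigcup_{t\in J}\Delta_t$. Since $|D|\le2w$, the bound in (B.2) is at most $R=C(w/M)^r$. By equicontinuity, there is a rounding map $s\mapsto[s]$ onto a finite grid in $D$ such that $|x(s)-x([s])|\le R/M$ for all $x\in\mathcal K$.

Given $z=z(x)$, let $f$ be the vector of values of $(x-x_z)/R$ on this grid, truncated to $[-1,1]$. Define

$$
\ell_tf=C_1^{-1}\int_{\Delta_t}\beta(s,t)f([s])\,ds .
$$

We have $|\beta|\le L/w$ and $|\partial_t\beta|\le C/w^2$. The symmetric difference of $\Delta_t$ and $\Delta_{t'}$ has length at most $2|t-t'|$. For a suitable constant $C_1$, the coefficient vectors therefore satisfy

$$
|\ell_t|_1\le1,\qquad|\ell_t-\ell_{t'}|_1\le|t-t'|/w, \tag{B.4}
$$

where $|\cdot|_1$ is the sum of absolute values. On $\mathcal K$ there is no truncation, and

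$$
|\eta_x(t)-\eta_{x_z}(t)-C_1R\,\ell_tf|\le2LR/M. \tag{B.5}
$$

Parametrize $J$ by $[0,1]$. Apply Lemma 4 with $\gamma=1/M$ to the forms $\pm\ell_t$ and the functions

$$
g_\pm=\{\pm(\eta_{x_z}-c)-h-2LR/M\}/(C_1R).
$$

Combine the two tests by Lemma 2 to obtain a polynomial $p_z$ of degree at most $CM$. Then $\sum_z1\{z(x)=z\}p_z(f)$ is $CM$-local. By (B.5), it tests $S_J$ with gap $(4L+C_1)R/M$. This proves (B.3).

*Step 3: the entries of the table.* In each case, the proportionality constants in $M$ and $B$ are small enough for the amplified test to be $k$-local.

For pointwise intervals in $\mathcal P_{\rm mean}$, use (B.3) with $M\asymp k$ when $k$ exceeds a suitable constant. For smaller $k\ge r$, Step 1 gives an errorless $\lceil r\rceil$-local test with gap $Cw^r$, which suffices.

For simultaneous bands, bounded $k$ is trivial. The oscillation of $S_{\mathcal T}$ on $\mathcal K$ is at most $C$, so a constant test has gap $C$. We may therefore assume that $k$ is large. Split $\mathcal T$ into $B$ equal intervals $J$. By Lemma 2, $d$-local tests of the $S_J$ give a $Cd\sqrt B$-local test of their maximum, with the same gap.

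In $\mathcal P_{\rm mean}$, suppose first that $k\sqrt w$ exceeds a suitable constant. Take $B=\lceil1/w\rceil$, and take $M\asymp k\sqrt w$ in (B.3). The gap is $Cw^{(r-1)/2}k^{-r-1}$. Otherwise take $B\asymp k^2$ and use Step 1 with $\lceil r\rceil$ points for each $J$. The gap is $C(B^{-1}+w)^r\le Ck^{-2r}$.

In $\mathcal P_{\rm ind}$ we may use values of $\eta_x$ itself. Equation (1) gives $\|\eta_x\|_r\le C$ on $\mathcal K$. For $w>0$, Leibniz's rule gives

$$
\begin{aligned}
\eta_x'(t)={}&a'(t)+\int_0^1(\partial_tb+w^{-1}\partial_vb)(v,t)\,x(t-\delta_2-wv)\,dv\\
&+w^{-1}\{b(0,t)x(t-\delta_2)-b(1,t)x(t-\delta_1)\},
\end{aligned}
$$

so that $\|\eta_x\|_{r+1}\le C/w$. Take $B\asymp k^2$. Apply Step 1 to $\{\eta_x:x\in\mathcal K\}$ on each $J$, with $M=\lceil q\rceil$ and the better of $q=r$ and $q=r+1$. The gap is $C\min(B^{-r},w^{-1}B^{-r-1})\le C\rho_k(w)$.

*Step 4: comparison.* Write $\rho=\rho_k(w)$. By separability, $\mathbb R^m$ splits into countably many Borel sets $V_i$ on which $c(u)$ and $h(u)$ are within $\rho$ of fixed functions $c_i$ and $h_i$. Let $p_i$ be the test for $(c_i,h_i+2\rho)$, and put $p=\sum_i1_{V_i}(U)p_i$. Allowing for the test error and for $X\notin\mathcal K$,

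$$
E_Pp\le1-\operatorname{cvg}_P(c,h)+\tau/2,\qquad 1-\operatorname{cvg}_Q(c,h+C\rho)\le E_Qp+\tau/2 .
$$

The expectations are equal by (B.1) or its version for $\eta$. ∎

### Proof of Theorem 2(ii)

Take $a=0$ and $b=1$, so that $\eta=AX$. Fix a smooth $\psi\ge0$ with compact support in $(0,1)$, nondecreasing on $[0,1/2]$ and with $\psi'\ge1$ on $[1/4,1/2]$. Let $\zeta$ be an independent uniform sign. Call a cell *free* if its interior contains no $s_j$.

If $\lambda\le1$ and the derivatives of a function of each order $j\le\lceil r\rceil$ are bounded by $C\kappa\lambda^{r-j}$, then its $r$-Hölder norm is at most $C\kappa$. All curves below have this property, so (A2) holds for a small constant $\kappa$. Let $C_0\ge1$ be large enough for the applications of Lemma 5.

*First construction.* This treats $\mathcal P_{\rm mean}$, pointwise for $w>0$ and simultaneously for $wN^2\ge1$.

In the pointwise case, take the single block $\Delta_t$ and $B=1$. In the simultaneous case, consider the $B'=\lfloor1/(2w)\rfloor+1$ blocks $\Delta_{1+2wi}$, $0\le i<B'$, and put $B=\lfloor B'/2\rfloor\asymp1/w$.

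Let $M=\lceil C_0N/\sqrt B\rceil$, and divide each block into $2M$ cells of length $\lambda=w/(2M)$. Since $m<BM$, we can select $B$ blocks with $M$ free cells each. On the $j$th selected cell of block $i$, with left endpoint $u_{ij}$, put $\psi_{ij}(s)=\kappa\lambda^r\psi\{(s-u_{ij})/\lambda\}$.

For a random array $\omega\in\{0,1\}^{B\times M}$ and an independent uniform index $\iota\in\{1,\dots,M\}$, set

$$
X=\zeta\sum_{i,j}\omega_{ij}\psi_{ij},\qquad Y=\zeta M\sum_i\omega_{i\iota}A\psi_{i\iota}.
$$

Averaging over $\iota$ gives $E(Y\mid X)=AX$. The function $MA\psi_{ij}$ is $\kappa\lambda^r/2$ times a difference of two translates of the primitive of $\psi$, taken at scale $\lambda$. No window meets the bumps of two blocks. Hence $Y$ has the required derivative bounds.

Given $\zeta$, $\iota$, the schedule and the measurement errors, a record depends on at most $2N$ fixed entries of $\omega$. Take the laws $\mu,\nu$ of Lemma 5 with $d=2N$. Drawing $\omega$ from $\mu$ or from $\nu$ gives models $P\sim Q$. Since the bumps are nonnegative,

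$$
\|\eta\|_I=\theta\max_i\sum_j\omega_{ij},\qquad\theta=\kappa\lambda^{r+1}w^{-1}\!\int\psi\ \asymp\ w^rM^{-r-1}\asymp\rho_N(w).
$$

Put $h_0=\theta\lfloor M/2\rfloor$. With probability at least $1-\tau$, the norm is at most $h_0$ under $P$ and at least $h_0+\theta$ under $Q$.

*Second construction.* Let $B=\lceil C_0N\rceil^2$. Divide $[1-\delta_2,2-\delta_2]$ into $2B$ cells of length $\lambda=1/(2B)$, and select $B$ free cells with left endpoints $u_i$. Set

$$
X(s)=\zeta\sum_{i\le B}\omega_i\,\kappa\lambda^r\psi'\{(s-u_i)/\lambda\},\qquad Y=AX .
$$

Here $\varepsilon=0$, so (B1) holds. Each bump integrates to zero, so $Y(t)$ depends only on the cells containing the two ends of its window. A record thus involves at most $3N$ entries of $\omega$. Lemma 5, with $M=1$ and $d=3N$, gives $P\sim Q$.

If $\omega=0$, then $\eta=0$. Otherwise let $i$ be the leftmost active cell and take $t=u_i+\lambda/2+\delta_2\in\mathcal T$. Then

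$$
|\eta(t)|\ge\kappa\lambda^r\min\{1,\lambda/(4w)\}. \tag{B.6}
$$

This is of order $N^{-2r}(1+wN^2)^{-1}$. With $h_0=0$, it proves the simultaneous case for $\mathcal P_{\rm ind}$. It also proves the remaining case $wN^2<1$ for $\mathcal P_{\rm mean}$. ∎

In both constructions $X(s_j)=0$ for every $j$. Thus $\eta$ is symmetric and independent of $U$.

### Proof of Theorem 3

We construct a finite-valued random variable $Z$ whose conditional probabilities, given $X$ and $U$, are $k$-local functionals of $X$. In $\mathcal P_{\rm ind}$ they may be $k$-local functionals of $\eta$. By (B.1) or its version for $\eta$, the pair $(U,Z)$ has the same law under both models. It suffices that $\eta$ be within the stated distance of a fixed function of $Z$ with probability at least $1-\tau/2$ under each model. We then couple the models conditionally independently given $(U,Z)$.

For bounded $k$, take $Z$ constant. In $\mathcal P_{\rm ind}$, take $Z=z(\eta)$ from Step 1 with $k$ points on $\mathcal T$. The error is at most $C\min(k^{-r},w^{-1}k^{-r-1})$. In $\mathcal P_{\rm mean}$ with $wk<1$, take $Z=z(X)$ with $k$ points on $[0,2]$, which has error $Ck^{-r}$.

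In $\mathcal P_{\rm mean}$ with $wk\ge1$, repeat the construction of $z$, $f$ and $\ell_t$ in Step 2, with $D=[0,2]$, $M=\lfloor k/2\rfloor$ and $R=Ck^{-r}$. Then (B.4) and (B.5) hold on $\mathcal T$.

Let $\Lambda=\lceil\log_2(2k)\rceil$ and approximate $t$ by successive dyadic points. Up to an error of norm $1/(wk)$, the form $\ell_t$ is a sum of at most $\Lambda+1$ *links*: the form at time $1$ and the successive differences. Level $j$ has at most $2^j$ links, each of norm at most $2^{-j}/w$. There are at most $Ck$ links in all, with total norm at most $(\Lambda+1)/w$.

For $\gamma>0$, estimate $\ell f$ by zero if the link $\ell$ has $|\ell|_1\le\gamma$. For any other link, Lemma 3 gives a random estimate that is within $\gamma$ of $\ell f$ with probability at least $3/4$. Its probabilities are polynomials in $f$ of degree at most $C|\ell|_1/\gamma$. Take the median of $C\Lambda$ independent draws. By Hoeffding's inequality, all medians are accurate to $\gamma$ with probability at least $1-\tau/4$.

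The joint probabilities have degree at most $C\Lambda^2/(w\gamma)$, which is at most $k/2$ for a suitable $\gamma\asymp\Lambda^2/(wk)$. Let $Z$ consist of $z(X)$ and the medians. By (B.5), it determines $\eta$ to within $CR\Lambda\gamma\le Ck^{-r}\Lambda^3/(wk)$ when $X\in\mathcal K$ and the medians are accurate.

For the converse, use the second construction with $B=3N+1$ and $\zeta=1$. Let $\omega$ be uniform on strings of even parity under $P$ and of odd parity under $Q$. Any $3N$ entries are uniform, so $P\sim Q$. The argument for (B.6), applied at the leftmost differing entry, separates any two resulting trajectories by $C^{-1}N^{-r}(1+wN)^{-1}$. ∎

### Proof of Theorem 4

(i) By (A2) and (A3), the pair $(0,h)$ is admissible for large $h$. The values of $(\bar\varphi_1,\dots,\bar\varphi_n)$ that make a given pair inadmissible form a union of open cubes, so the procedure is measurable. Hoeffding's inequality gives $\Pr(P\in\mathcal C_n)\ge1-n^{-2}$. The coverage is therefore at least $(1-n^{-2})(1-\alpha+n^{-2})\ge1-\alpha$.

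(ii) Give models the topology of weak convergence of their laws, uniform convergence of $a$ and $b$, and convergence of the lags. Both classes are sequentially compact. Indeed, the moment bounds and the Arzelà–Ascoli theorem give convergent subsequences, and the bounds persist by lower semicontinuity. For bounded continuous $g$, the identities $E[\{Y(t)-\eta(t)\}g(X)]=0$ pass to the limit by uniform integrability. Independence also passes to weak limits. The laws of a record and of $(U,\eta)$ depend continuously on the model.

Let $\tau=(\alpha-\alpha')/3$ and $\xi>0$. Every Borel center is a limit in probability of members of $\mathcal G$. Hence there are $c\in\mathcal G$ and a constant $h<W_{\alpha'}(P)+2\xi$ with $\operatorname{cvg}_P(c,h)\ge1-\alpha'-\tau$. Choose a rational $h'$ with $0<h'-h-C\rho_k(w)<\xi$. By Theorem 2(i),

$$
Q\{\|\eta-c(U)\|_I<h'\}\ge1-\alpha'-2\tau>1-\alpha\quad\text{for all }Q\sim P\text{ in }\mathcal P. \tag{B.7}
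$$

Work on the almost sure event that $\bar\varphi_j\to E_P\varphi_j$ for every $j$. Suppose that $(c,h')$ is inadmissible infinitely often. Choose $Q_n\in\mathcal C_n$ witnessing this, and a subsequential limit $Q$. Then $E_Q\varphi_j=E_P\varphi_j$ for all $j$, so $Q\sim P$. The portmanteau theorem bounds the left side of (B.7) by $1-\alpha$, a contradiction. Thus $\limsup\hat h_n\le h'$, and we let $\xi\downarrow0$.

(iii) Take the pair from Theorem 2(ii) with $\tau=\alpha'$ and a schedule satisfying (A4). Then $W_{\alpha'}(P)\le h_0$. Put $h_1=h_0+C^{-1}\rho_N(w)$.

A band with $\|\tilde h\|_I<h_1$ cannot contain both $y$ and $-y$ if $\|y\|_I\ge h_1$. Under $Q$, the trajectory $\eta$ is symmetric and independent of the sample and $U$. Such a band therefore misses $\eta$ with conditional probability at least $(1-\alpha')/2\ge1/3$. Validity at $Q$ forces $\Pr_Q(\|\tilde h\|_I<h_1)\le3\alpha$. The sample and $U$ have the same joint law under $P$, so the bound holds there too. ∎

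## Appendix C. Polynomial constructions

For $0\le y_0<y_1\le1$, the *amplifier* $y\mapsto\Pr\{\operatorname{Bin}(d,y)\ge d(y_0+y_1)/2\}$ is a polynomial of degree at most $d$ that maps $[0,1]$ into itself. By Hoeffding's inequality, it is within $\exp\{-d(y_1-y_0)^2/2\}$ of zero on $[0,y_0]$ and of one on $[y_1,1]$. The constants in Lemmas 2–4 are absolute.

The next lemma is a polynomial version of the search method of Høyer et al. (2003). We prove it because our inputs may lie anywhere in $[0,1]$.

**Lemma 2.** *There is a polynomial $\Phi_B:[0,1]^B\to[0,1]$ of degree at most $C\sqrt B$ that is at most $1/3$ when $\max_iy_i\le1/3$ and at least $2/3$ when $\max_iy_i\ge2/3$.*

*Proof.* Let $\chi_j$ be an amplifier for $(1/3,2/3)$ with error $\tau_j=2^{-j}/100$ and degree at most $C(j+1)$. Define

$$
\pi_{i0}=\chi_0(y_i)/B,\qquad\sigma_j=\sum_i\pi_{ij},\qquad\pi_{ij}=\pi_{i,j-1}(3-4\sigma_{j-1})^2\chi_j(y_i).
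$$

The map $\sigma\mapsto\sigma(3-4\sigma)^2$ sends $\sin^2\vartheta$ to $\sin^23\vartheta$, so $0\le\sigma_j\le1$. The degrees satisfy $d_j\le3d_{j-1}+C(j+1)$, and hence $d_j\le C3^j$. Let $j_0$ be minimal with $9^{j_0}\ge B$.

If all $y_i\le1/3$, then $\sigma_j\le\tau_j$, so $\sum_j\sigma_j\le1/50$. If some $y_i\ge2/3$, use $1-8\sigma/3\le(1-4\sigma/3)^2\le1$ to obtain

$$
\sigma_{j_0}\ge\pi_{ij_0}\ge\prod_{j<j_0}(1-4\sigma_j/3)^2\prod_{j\le j_0}(1-\tau_j)\ge1-\frac83\sum_{j<j_0}\sigma_j-\frac1{50}.
$$

Thus $\sum_{j\le j_0}\sigma_j>1/3$. The polynomial $1-\prod_{j\le j_0}(1-\sigma_j)$ has degree at most $C\sqrt B$. It is at most $1/50$ in the first case and exceeds $1/4$ in the second. One more amplification finishes the proof. ∎

The following use of Fejér's kernel also underlies amplitude estimation (Brassard et al., 2002).

**Lemma 3.** *For $d\ge1$, there are points $v_1,\dots,v_d\in[-1,1]$ and polynomials $q_1,\dots,q_d$ of degree less than $d$ such that, for $|y|\le1$ and $\gamma>0$,*

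$$
q_l(y)\ge0,\qquad\sum_lq_l(y)=1,\qquad\sum_{l:\,|v_l-y|>\gamma}q_l(y)\le\frac C{d\gamma}.
$$

*Proof.* Put $K(\vartheta)=[\sin(d\vartheta/2)/\{d\sin(\vartheta/2)\}]^2$, $\vartheta_l=2\pi l/d$ and $v_l=\cos\vartheta_l$. Define

$$
q_l(\cos\vartheta)=\{K(\vartheta-\vartheta_l)+K(\vartheta+\vartheta_l)\}/2 .
$$

The right side is an even trigonometric polynomial of degree less than $d$, hence a polynomial in $\cos\vartheta$. Since $K$ has constant term $1/d$, the $q_l$ sum to one. If $|v_l-\cos\vartheta|>\gamma$, both $\vartheta\pm\vartheta_l$ are farther than $\gamma$ from $2\pi\mathbb Z$. Summing the bound $K(\vartheta)\le\pi^2/(d\vartheta)^2$, valid for $|\vartheta|\le\pi$, gives the last claim when $d\gamma\ge1$. Otherwise it is trivial. ∎

**Lemma 4.** *Let $\ell_t$, $0\le t\le1$, be linear forms on $\mathbb R^G$ with $|\ell_t|_1\le1$ and $|\ell_t-\ell_{t'}|_1\le|t-t'|$. For every bounded function $g$ and $0<\gamma\le1$, a polynomial of degree at most $C/\gamma$ tests $\sup_t\{\ell_tf+g(t)\}$ with gap $\gamma$ on $[-1,1]^G$.*

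*Proof.* We first show how to add a linear form $y$ with $|y|\le H$, where $H\ge\gamma/2$. Suppose that, for every constant $v$, the function $S+v$ has a test of degree at most $d$ with gap $\gamma/2$. We claim that

$$
S+y\text{ has a test of degree at most }C(d+H/\gamma)\text{ with gap }\gamma. \tag{C.1}
$$

By Lemma 3, choose $q_l$ of degree at most $CH/\gamma$ such that the indices with $|Hv_l-y|>\gamma/4$ have total weight $\sum q_l(y/H)\le1/6$. Let $p_l$ test $S+Hv_l-\gamma/4$ with gap $\gamma/2$, amplified to error $1/6$. At all remaining indices, $S+y\le0$ implies $p_l\le1/6$, and $S+y>\gamma$ implies $p_l\ge5/6$. Hence $\sum_lq_l(y/H)p_l$ is the required test.

For an interval $J$ with left endpoint $u$, put

$$
S_{J,g}(f)=\sup_{t\in J}\{(\ell_t-\ell_u)f+g(t)\}.
$$

We show that, for all $J$, $g$ and $\gamma>0$, this function has a test with gap $\gamma$ and degree at most $C_*|J|/\gamma$.

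If $|J|\le\gamma/2$, its oscillation is at most $\gamma$, and a constant test works. Otherwise split $J$ into $B$ equal intervals $J_i$ with left endpoints $u_i$. Then

$$
S_{J,g}=\max_{i\le B}\{(\ell_{u_i}-\ell_u)f+S_{J_i,g}\}.
$$

Use the induction hypothesis on each $J_i$ with gap $\gamma/2$. This reduces the ratio of length to gap by the factor $2/B$, so the induction terminates for $B>2$. Additive constants are absorbed into $g$. Applying (C.1) with $H=|J|$, and then Lemma 2, gives a test of degree at most

$$
C_2\sqrt B\,(2C_*/B+1)\,|J|/\gamma
$$

for an absolute constant $C_2\ge1$. Fix $B\ge16C_2^2$ and $C_*=2C_2\sqrt B$. The degree is then at most $C_*|J|/\gamma$, which closes the induction.

Finally, take $J=[0,1]$ and add $\ell_0f$ by (C.1). ∎

**Lemma 5.** *Let $F(\omega)=1\{\max_i\sum_j\omega_{ij}>M/2\}$ on $\{0,1\}^{B\times M}$, and let $0<\tau<1$. There is a constant $C_\tau$ such that, whenever $d\ge1$ and $M\sqrt B\ge C_\tau d$, there are distributions $\mu,\nu$ that agree on every set of $d$ coordinates and satisfy $\mu(F=1)\le\tau$ and $\nu(F=1)\ge1-\tau$.*

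*Proof.* The approximate degree of a Boolean function is the least degree of a real polynomial within $1/3$ of it on the cube. Majority on $M$ bits has approximate degree at least $M/C$ (Paturi, 1992). Taking the OR of $B$ copies of any Boolean function, on disjoint variables, multiplies its approximate degree by at least $\sqrt B/C$ (Ben-David et al., 2018, Theorem 1). Thus $F$ has approximate degree at least $M\sqrt B/C$.

We now use linear programming duality, as in Bogdanov et al. (2016). The least uniform error in approximating $F$ with degree $d$ equals $\frac12\max(E_\nu F-E_\mu F)$, where the maximum is over pairs with equal $d$-coordinate marginals.

If this maximum were less than $1-\tau$, some $q$ of degree at most $d$ would satisfy $|q-F|\le(1-\tau)/2$. Then $(2q+1)/4$ would lie in $[0,1]$, be at most $1/2-\tau/4$ where $F=0$, and be at least $1/2+\tau/4$ where $F=1$. Amplification would bound the approximate degree of $F$ by $Cd/\tau^2$, which is impossible for large $C_\tau$. Hence some pair has $E_\nu F-E_\mu F\ge1-\tau$, and both inequalities follow. ∎
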